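# Beyond the Zooming Rate for Lipschitz Bandits with Heavy-tailed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Lipschitz bandits whose rewards have only a finite moment of order $1+\epsilon$. Lu et al. (2019) proved a regret bound of $\widetilde O(T^{(d_z\epsilon+1)/(d_z\epsilon+\epsilon+1)})$, where $d_z$ is the zooming dimension. We replace $d_z$ by a *discounted* dimension, which is never larger and can be negative. The discount depends on a number $\alpha_*\in[0,1]$, defined for every instance, that measures how continuously the noise tails vary with the arm. Our method cuts each reward into layers and estimates the rarer layers on coarser nets. Given a lower bound on $\alpha_*$, it has a finite-time guarantee that is minimax optimal up to logarithms. On doubling spaces, a second algorithm attains the improved exponent asymptotically on every instance, with no assumption on the rewards beyond the original ones. When $\epsilon<1$ and $d_z>0$, any Hölder continuity of the tails makes the improvement polynomial.

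## 1. Introduction

In a bandit problem, a learner repeatedly selects an arm and sees only the reward of that arm. Lipschitz bandits make this tractable for infinitely many arms. The arms form a compact metric space $(\mathcal X,\mathcal D)$ of diameter at most 1. Pulling $x$ returns an independent copy of $y=\mu(x)+\xi_x$, where $\mu$ is 1-Lipschitz and $\mathbb E\xi_x=0$. With $\mu_*=\max\mu$ and gap $\Delta(x)=\mu_*-\mu(x)$, the regret is $R(T)=\sum_{t\le T}\Delta(x_t)$.

Rewards such as financial returns may have infinite variance. We therefore require only that, for known $\epsilon\in(0,1]$ and $\sigma\ge1$,
$$\mathbb E|\xi_x|^{1+\epsilon}\le\sigma\qquad\text{for all }x\in\mathcal X.\tag{1}$$
A bound on raw moments implies a bound of this form. Throughout, we write
$$p=1+\epsilon,\qquad q=1+\frac1\epsilon,\qquad \Gamma(d)=\frac{d\epsilon+1}{d\epsilon+\epsilon+1}=1-\frac1{d+q}.$$
Under (1), Lu et al. (2019) obtained regret $\widetilde O(T^{\Gamma(d_z)})$ and a matching worst-case lower bound. Here $\widetilde O$ hides constants and logarithms.

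Their rate multiplies two costs. At accuracy $r$ there are $r^{-d_z}$ arms to examine, and each needs $r^{-q}$ pulls, compared with $r^{-2}$ for bounded rewards. The extra pulls serve to observe rare, large rewards. When nearby arms have similar tails, repeating this work at every arm is wasteful.

We attach to every instance a *tail regularity* $\alpha_*\in[0,1]$ and *discounted zooming dimensions* $d_\alpha\le d_z$, and prove three results.

- **A finite-time bound (Theorem 2).** Given any $\alpha\le\alpha_*$, our algorithm has regret exponent $\Gamma(d_\alpha)$. The choice $\alpha=0$ is always valid and recovers the theorem of Lu et al. On $[0,1]^d$, the choice $\alpha=1$ gives
$$R(T)=\widetilde O\big(T^{\frac{d+1}{d+2}}+T^{\frac1{1+\epsilon}}\big),$$
so the costs of dimension and of heavy tails add.
- **An improvement without extra knowledge (Theorem 3).** On a doubling space, an algorithm that knows only $\epsilon$ and $\sigma$ has asymptotic exponent at most $\Gamma(d_{\alpha_*})\le\Gamma(d_z)$ on every instance satisfying (1). The last inequality is strict if $\epsilon<1$, $d_z>0$, and the tails are Hölder continuous with any unknown exponent and constant.
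- **Lower bounds (Theorems 4 and 5).** On the cube, both exponents are optimal for every $\alpha$. The finite-time bound is also locally optimal. Without knowledge of $\alpha_*$, the improvement cannot hold uniformly over instances.

## 2. Related Work

We summarize the closest results and the sources of our techniques.

### 2.1. Lipschitz Bandits

The problem goes back to Agrawal (1995) and Kleinberg (2004). For light-tailed rewards, Kleinberg et al. (2008) and Bubeck et al. (2011) obtained regret $\widetilde O(T^{(d_z+1)/(d_z+2)})$. Potfer & Perchet (2026) sharpened this for sub-Gaussian noise when the set of maximizers is large. Our outer loop is the phased elimination scheme used by them and by Feng et al. (2022).

Adapting to unknown smoothness of the *mean* has a polynomial price (Locatelli & Carpentier, 2018; Hadiji, 2019). From Hadiji we borrow the idea of replaying earlier pulls as a fallback. The distinction between fixed-instance and uniform guarantees is classical in estimation (Brown et al., 1997).

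### 2.2. Learning with Heavy-tailed Distributions

Bubeck et al. (2013) combined confidence bounds with robust mean estimators, and our analysis of a single layer follows their treatment of the truncated mean. Lu et al. (2019) extended this approach to metric spaces. We know of no later improvement of their exponent. Recent work treats linear and kernel bandits (Tajdini et al., 2025) and unknown moments with finitely many arms (Genalti & Metelli, 2026; Do & Nguyen, 2026). Centering at a pilot median is a standard device, also used by Do & Nguyen.

Symmetric noise permits faster rates (Dorn et al., 2024), but we allow skewed noise whose shape depends on the arm. Zeroth-order optimization exploits regular sample functions through two evaluations with shared randomness (Kornilov et al., 2023; El Bakkali et al., 2026). Such feedback is unavailable here.

Estimating the terms of a telescoping sum on different grids is the idea of multilevel Monte Carlo for parametric integration (Heinrich & Sindambiwe, 1999). We apply it to clipping thresholds. Our distance between tails is a weighted version of the stop-loss distance (Rachev & Rüschendorf, 1990).

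## 3. Sharing Heavy Tails across Arms

After fixing notation, we give an estimator, two algorithms built on it, and lower bounds.

### 3.1. Preliminaries

Let $N(E,\rho)$ be the least number of closed balls of radius $\rho$ that cover $E$. A set is *$\rho$-separated* if its distinct points are more than $\rho$ apart. The doubling constant $M$ is the least number of half-radius balls that suffice to cover any ball. We assume $M<\infty$ only where stated. A number is *dyadic* if it lies in $\{1,\frac12,\frac14,\dots\}$, and all sums over $r$ range over dyadic values.

As in Lu et al. (2019), let
$$\mathcal X_r=\{x:r/2<\Delta(x)\le r\},\qquad N_z(r)=N(\mathcal X_r,r/18).$$
The dimensions $d_z$ and $d_c$ are the infima of those $d\ge0$ for which $N_z(r)$ and $N(\mathcal X,r)$, respectively, are $O(r^{-d})$.

**Tail regularity.** For $b>0$, put $\Psi_x^\pm(b)=\mathbb E(\pm\xi_x-b)_+$. Maximizing $(z-b)/z^p$ over $z>0$ shows that
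$$0\le\Psi_x^\pm(b)\le\vartheta\sigma b^{-\epsilon},\qquad \vartheta=\epsilon^\epsilon/p^p<1.\tag{2}$$
Define
$$\tau(u,v)=\sup_{b>0}\max_\pm\, b^\epsilon|\Psi_u^\pm(b)-\Psi_v^\pm(b)|,$$
$$\alpha_*=\max\{\alpha\in[0,1]:\tau(u,v)\le\sigma\mathcal D(u,v)^\alpha\text{ for all }u\ne v\}.$$
By (2), the value $\alpha=0$ always qualifies. Hence this definition imposes no restriction on the instance.

**Discounted zooming.** For $\alpha\in[0,1]$, write $\beta=\alpha(q-2)=\alpha(1-\epsilon)/\epsilon$. For $r\in(0,1]$, let
$$\bar\rho(r)=\max\big(r,\operatorname{diam}\{\Delta\le r\}\big),\qquad N_\alpha(r)=\sup_{r\le\rho\le\bar\rho(r)}\rho^\beta N(\mathcal X_r,\rho/18).\tag{3}$$
Call a real number $d$ *admissible* for $\alpha$ if $N_\alpha(r)+\bar\rho(r)^\beta=O(r^{-d})$. Let $d_\alpha$ be the infimum of the admissible numbers. Every admissible $d$ is at least $-\beta$, so $d+q\ge2$ and $\Gamma(d)\ge1/2$.

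**Proposition 1.**

1. *If $\tau\le H\mathcal D^\zeta$ for some $H,\zeta>0$, then $\alpha_*>0$.*
2. *If $\xi_u,\xi_v$ have $p$-th moments at most $\sigma'$, then every coupling satisfies $\tau(u,v)\le(2\sigma')^{1/q}\|\xi_u-\xi_v\|_p$.*
3. *We have $N_\alpha\le N_z$ and $d_z-\beta\le d_\alpha\le d_z$. If $0<d_c<\infty$, then $d_\alpha\le d_z(1-\beta/d_c)_+$. If $\bar\rho(r)=O(r^\zeta)$, then $d_\alpha\le d_z-\zeta\beta$.*

### 3.2. Warm-up: Multilevel Clipping on a Fixed Net

We first estimate $\mu$ on an $h$-separated set $S$, where $h=2^{-k}$. An estimate up to a common shift suffices for comparing arms. Suppose we have a center $c$ with
$$|c-\mu(x)|\le5\sigma^{1/p}\qquad\text{for all }x.\tag{4}$$
For a confidence parameter $L\ge1$ and $0\le j\le J=\lceil\alpha k\rceil$, set
$$\gamma=\frac h{136(J+1)},\qquad b_j=\Big(\frac{\sigma}{2^j\gamma}\Big)^{1/\epsilon},\qquad n_j=\Big\lceil\frac{L\sigma b_j^{1-\epsilon}}{\gamma^2}\Big\rceil.$$
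Let $\rho_j=2^{-j/\alpha}$ for $j<J$, and let $\rho_J=h$. Then $\rho_j\ge h$. Since $J\le k$, we also have $b_j\ge136\sigma$. Substituting $b_j$ into $n_j$ gives
$$h^{-2}\le n_j\le2L\sigma^{1/\epsilon}\gamma^{-q}\rho_j^\beta.\tag{5}$$

Write $[z]_b=\max(-b,\min(z,b))$. The *layers* are $\phi_j(z)=[z]_{b_j}-[z]_{b_{j+1}}$ for $j<J$, and $\phi_J(z)=[z]_{b_J}$. Their means are $f_j(x)=\mathbb E[\phi_j(y-c)\mid x]$.

**Algorithm 1: Multilevel Clipping Estimator (MCE)**

1. Set $S_J=S$. For $j<J$, choose a maximal $\rho_j$-separated subset $S_j$ of $S$. Let $\pi_j(x)$ be a point of $S_j$ nearest to $x$.
2. If $j<J$ and $|S_j|=1$, skip level $j$ and set $\hat f_j=0$.
3. At every other level, pull each $v\in S_j$ afresh $n_j$ times. Let $\hat f_j(v)$ be the average of $\phi_j(y-c)$ over this *block* of pulls.
4. Return $\hat\mu(x)=\sum_{j=0}^J\hat f_j(\pi_j(x))$ for $x\in S$.

Call a block *accurate* if $|\hat f_j(v)-f_j(v)|\le10\gamma$. The following guarantee allows $\alpha$ to exceed the true regularity by $\omega$.

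**Theorem 1.** *Under (1) and (4), each block is accurate with probability at least $1-2e^{-L}$. Suppose all blocks are accurate and $\tau\le\sigma\mathcal D^{\alpha-\omega}$ on $S$, where $\omega\in[0,\alpha]$. Then there is a number $c'$ such that*
$$|\hat\mu(x)+c'-\mu(x)|\le h^{1-\omega}/4\qquad\text{for all }x\in S.$$

### 3.3. Improved Method: Adaptive Discretization

#### 3.3.1. Adaptive Discretization with Multilevel Clipping

We now apply MCE to finer and finer nets of a shrinking active set.

**Algorithm 2: Adaptive Discretization with Multilevel Clipping (ADMC)**

*Input:* $\alpha$, horizon $T$, $\delta\in(0,1)$, and a nonempty closed set $\mathcal A_0$ (by default $\mathcal X$).

Set $L=\log(3T/\delta)$. Pull one arm of $\mathcal A_0$ exactly $\lceil8L\rceil$ times and let $c$ be a median of the rewards. These pulls count as part of phase 0. Then, for phases $k=0,1,\dots$, stopping after $T$ pulls in total:

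1. Set $h_k=2^{-k}$ and run MCE on a maximal $h_k$-separated subset $S$ of $\mathcal A_k$.
2. Keep the points $v\in S$ with $\hat\mu(v)\ge\max_S\hat\mu-\frac32h_k$.
3. Let $\mathcal A_{k+1}$ consist of the arms of $\mathcal A_k$ within distance $h_k$ of a kept point.

**Theorem 2.** *Assume (1) and let $0\le\alpha\le\alpha_*$. With probability at least $1-\delta$, ADMC satisfies*
$$R(T)\le\inf_{r_0>0}\Big(r_0T+C_\epsilon\sigma^{1/\epsilon}\log\frac{3T}\delta\sum_{r\ge r_0}\Big(2+\alpha\log_2\frac8r\Big)^{q+1}\frac{N_\alpha(r)}{r^{1/\epsilon}}\Big),$$
*where $C_\epsilon$ depends only on $\epsilon$.*

Taking $r_0=T^{-1/(d+q)}$ makes the rate explicit.

**Corollary 1.** *On the same event, $R(T)=\widetilde O(T^{\Gamma(d)})$ for every $d$ admissible for $\alpha$.*

#### 3.3.2. Adaptive Discretization with Unknown Tail Regularity

The natural estimate of $\alpha_*$ converges from above, at an unknown speed, and an overestimate can eliminate the best arm. We therefore begin each epoch with a conservative value and raise it gradually. An alarm guards the final stages.

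Fix a dense sequence $z_1,z_2,\dots$ of arms. Let $\mathcal Z_m$ be a finite initial segment that comes within $2^{-m}$ of every arm. Let $\mathbb Q_m$ be the first $m$ terms of an enumeration of the positive rationals.

**Algorithm 3: ADMC with Unknown Regularity (ADMC-U)**

For epochs $m=1,2,\dots$, with $W=m^22^{m/p}$:

1. *Test.* Pull each of $z_1,\dots,z_m$ exactly $\lceil2^{m/2}\rceil$ times. For each of these arms, let $\hat\Psi^\pm(b)$ be the average of $(\pm(y-\bar y)-b)_+$, where $\bar y$ is its sample mean. Let $\hat\alpha$ be the largest $\alpha\in[0,1]$ such that
$$|\hat\Psi_u^\pm(b)-\hat\Psi_v^\pm(b)|\le\sigma b^{-\epsilon}\mathcal D(u,v)^\alpha+4/m$$
for all distinct tested arms, both signs, and all $b\in\mathbb Q_m$. If there is none, set $\hat\alpha=0$.
2. *Stages.* For $i=1,\dots,m$, run ADMC with horizon $2^i$, $\delta=2^{-m}$, and $\alpha_i=(\hat\alpha-(1-i/m)/q)_+$. Stage 1 starts from $\mathcal Z_m$. Each later stage starts from the active set of the last phase begun in the preceding stage. Let $V_i$ be the total reward of stage $i$, and let
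$$\theta_i=\max_{j<i}\,(V_j-W)/2^j,\qquad\theta_1=-\infty.$$
3. *Alarm.* During phase $k$ of stage $i$, track the sum of $\theta_i-8h_k-y_t$ over the rounds of that phase. If it exceeds $2W$, abandon the stages. Fill their remaining rounds by cyclically replaying the arms of the stage that attains $\theta_i$.

**Theorem 3.** *Let $M<\infty$. On every instance satisfying (1), ADMC-U satisfies, almost surely,*
$$R(T)\le T^{\Gamma(d_{\alpha_*})+o(1)}\qquad(T\to\infty).$$

#### 3.3.3. Comparison with the Algorithms of Lu et al.

At $\alpha=0$, Theorem 2 reduces to Theorems 2 and 3 of Lu et al. (2019), up to a constant depending on $\epsilon$. For $\alpha>0$, it replaces each $N_z(r)$ by $N_\alpha(r)$ at the price of logarithmic factors. Proposition 1 shows when the gain is polynomial, which can happen even for $d_z=0$. There is no gain if $\epsilon=1$ or $\alpha_*=0$.

Lu et al. also asked for a guarantee in terms of central moments that avoids the stored history of their median of means method. ADMC provides one in their setting. After the first $\lceil8L\rceil$ pulls, it keeps only one running sum per block.

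### 3.4. Lower Bound

Our basic lower bound holds in any metric space.

**Theorem 4.** *Let $\alpha\in[0,1]$, let $\mu_0$ be $\frac12$-Lipschitz, and let $0<16r\le\rho\le1$. Suppose $\{x:\mu_0(x)\ge\max\mu_0-r\}$ contains a $\rho$-separated set of size $K\ge2$. Then there are instances $I_1,\dots,I_K$ satisfying (1), with $\alpha_*\ge\alpha$ and $\|\mu-\mu_0\|_\infty\le4r$, such that for every algorithm and every $T$,*
$$\mathbb E_1R(T)\ge c_\epsilon\min\big(rT,K\rho^\beta r^{-1/\epsilon}\big)\qquad\text{or}\qquad\max_{i\ge2}\mathbb E_iR(T)\ge rT/4.$$
*Here $c_\epsilon>0$ depends only on $\epsilon$, and $I_1$ has $\alpha_*=1$.*

Below, the cube $[0,1]^d$ carries the sup metric.

**Corollary 2.**

1. *On $[0,1]^d$, the minimax expected regret over instances with $\alpha_*\ge\alpha$ is $\widetilde\Theta(T^{\Gamma((d-\beta)_+)})$.*
2. *Let $M<\infty$, and let $\mu_0$ be $\frac1{32}$-Lipschitz with $N_\alpha(s)\asymp s^{-d}$ for small dyadic $s$. Let $r\asymp T^{-1/(d+q)}$ be dyadic. The minimax expected regret over instances with $\alpha_*\ge\alpha$ and $\|\mu-\mu_0\|_\infty\le4r$ is $\widetilde\Theta(T^{\Gamma(d)})$.*
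3. *On $[0,1]^d$, an algorithm with worst-case expected regret at most $T^{\Gamma(d)+o(1)}$ has worst-case expected regret at least $T^{\Gamma(d)-o(1)}$ even over instances with $\alpha_*=1$.*

By part 3, no algorithm can achieve the exponent of Theorem 3 uniformly in expectation when $\epsilon<1$. The next theorem shows that the exponent in part 1 remains optimal for fixed instances.

**Theorem 5.** *For every $\alpha\in[0,1]$ and every algorithm on $[0,1]^d$ that does not use the horizon, there is an instance satisfying (1) with $\alpha_*\ge\alpha$ such that, with probability at least $1/4$,*
$$\limsup_{T\to\infty}\frac{\log R(T)}{\log T}\ge\Gamma\big((d-\beta)_+\big).$$

## 4. Analysis

We use two standard inequalities.

- *Bernstein.* For $n$ i.i.d. variables with variance at most $v$ and $|X-\mathbb EX|\le b$, the sample mean is within $\sqrt{2vL/n}+2bL/(3n)$ of $\mathbb EX$ with probability at least $1-2e^{-L}$.
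- *von Bahr & Esseen (1965).* Martingale differences satisfy $\mathbb E|\sum_tX_t|^p\le2\sum_t\mathbb E|X_t|^p$ for $1\le p\le2$.

### 4.1. Proof of Proposition 1

For part 1, (2) gives $\tau\le(\vartheta\sigma)^{1-t}H^t\mathcal D^{\zeta t}$ for $t\in[0,1]$. The coefficient is at most $\sigma$ for small $t>0$.

For part 2, we have
$$|(\xi_u-b)_+-(\xi_v-b)_+|\le|\xi_u-\xi_v|\,\mathbf 1\{\max(\xi_u,\xi_v)>b\}.$$
The event has probability at most $2\sigma'b^{-p}$. Apply Hölder's inequality and $p/q=\epsilon$. The other sign is symmetric.

For part 3, the inequalities $r^\beta N_z(r)\le N_\alpha(r)\le\bar\rho(r)^\beta N_z(r)$ give every claim except the one involving $d_c$. For that claim, take $d>d_z$, $d'>d_c$ and $t=\min(1,\beta/d')$. For $r\le\rho\le1$,
$$\rho^\beta N(\mathcal X_r,\rho/18)\le\rho^\beta N_z(r)^{1-t}N(\mathcal X,\rho/18)^t=O(r^{-d(1-t)}).$$
Let $d\downarrow d_z$ and $d'\downarrow d_c$. □

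### 4.2. Proof of Theorem 1

**Sampling error.** By (1) and (4), $\mathbb E|y-c|^p\le36\sigma$. Since $|\phi_j(z)|\le\min(|z|,b_j)$, we get $\mathbb E\phi_j(y-c)^2\le36\sigma b_j^{1-\epsilon}$. With probability at least $1-2e^{-L}$, Bernstein's inequality bounds the error of a block by
$$\sqrt{72}\,\gamma+\tfrac43\,b_j^\epsilon\gamma^2/\sigma\le10\gamma.$$

**Clipping bias.** Define
$$B_b(x)=\mathbb E\big[y-c-[y-c]_b\mid x\big]=\Psi_x^+\big(b+c-\mu(x)\big)-\Psi_x^-\big(b-c+\mu(x)\big).$$
For $b\ge136\sigma$, both arguments are at least $b/2\ge1$. By (2), $|B_b(x)|\le2\sigma b^{-\epsilon}$.

Compare distinct $u,v\in S$, one sign at a time. Replacing $\Psi_u^\pm$ by $\Psi_v^\pm$ at a fixed argument costs at most $2b^{-\epsilon}\tau(u,v)$. On $[b/2,\infty)$, the function $\Psi_v^\pm$ has Lipschitz constant at most $\Pr(|\xi_v|>b/2)\le2\sigma b^{-\epsilon}$. Replacing $\mu(u)$ by $\mu(v)$ in the argument therefore costs at most $2\sigma b^{-\epsilon}\mathcal D(u,v)$. Hence
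$$|B_b(u)-B_b(v)|\le8\sigma b^{-\epsilon}\mathcal D(u,v)^{\alpha-\omega}.$$

For $j<J$ we have $f_j=B_{b_{j+1}}-B_{b_j}$ and $\sigma b_j^{-\epsilon}=2^j\gamma$. Maximality of $S_j$ gives $\mathcal D(x,\pi_j(x))\le\rho_j$. Thus
$$|f_j(x)-f_j(\pi_j(x))|\le24\cdot2^j\gamma\rho_j^{\alpha-\omega}=24\gamma\rho_j^{-\omega}\le24\gamma h^{-\omega}.$$

**Total error.** The layers telescope, so $\mu(x)=c+B_{b_0}(x)+\sum_jf_j(x)$. Let $c'=c+\sum_{j\text{ skipped}}f_j(\pi_j(x))$, which does not depend on $x$. Then
$$|\hat\mu(x)+c'-\mu(x)|\le2\gamma+24J\gamma h^{-\omega}+10(J+1)\gamma\le34(J+1)\gamma h^{-\omega}=h^{1-\omega}/4.\qquad\square$$

### 4.3. Proof of Theorem 2

Call a run *clean* if (4) holds and all its blocks are accurate. For this definition, imagine that any sampling interrupted by the horizon is completed.

**Lemma 1.** *A run is clean with probability at least $1-\delta$. Suppose it is clean and $\tau\le\sigma\mathcal D^{\alpha-\omega}$ on $\mathcal A_0$, with $\omega\in[0,\alpha]$. Then any two arms of $\mathcal A_k$ have means within $8h_k^{1-\omega}$. If $\omega=0$, then $\mathcal A_k$ contains every best arm of $\mathcal A_0$.*

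*Proof.* Markov's inequality gives $\Pr(|\xi_x|>4\sigma^{1/p})\le1/4$. By Hoeffding's inequality, $c$ is within $4\sigma^{1/p}$ of the pilot arm's mean except with probability $e^{-L}$. This implies (4), since all means differ by at most 1. At most $T$ blocks are started, and each is specified before its rewards are drawn. The failure probability is therefore at most $(1+2T)e^{-L}\le\delta$.

The remaining claims are trivial for $k=0$. By Theorem 1, two points kept in phase $k$ have means within $\frac32h_k+\frac12h_k^{1-\omega}$. So two arms of $\mathcal A_{k+1}$ have means within $4h_k^{1-\omega}\le8h_{k+1}^{1-\omega}$.

If $\omega=0$, take $v\in S$ within $h_k$ of a best arm. Then $\hat\mu(u)-\hat\mu(v)\le h_k+h_k/2$ for all $u\in S$. Hence $v$ is kept and the best arm survives. □

For $\Lambda\ge8$, put $M_\Lambda=M^{\lceil\log_2(\Lambda/8)\rceil}$, with $M_8=1$ even if $M=\infty$. Let $S_j'$ be $S_j$ with one point of smallest gap removed.

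**Lemma 2.** *In a phase with $h_k\ge r/\Lambda$, every level satisfies $\rho_j^\beta|S_j'\cap\mathcal X_r|\le M_\Lambda N_\alpha(r)$.*

*Proof.* Suppose the intersection is nonempty. Then the removed point also has gap at most $r$, so $\rho_j<\bar\rho(r)$. The number $\rho=\max(\rho_j,r)$ thus lies in $[r,\bar\rho(r)]$, and $\rho\le\Lambda\rho_j$. Consequently, $M_\Lambda N(\mathcal X_r,\rho/18)$ balls of radius at most $8\rho_j/18$ cover $\mathcal X_r$. Each contains at most one point of $S_j$. Multiply by $\rho_j^\beta\le\rho^\beta$. □

**Lemma 3.** *Fix $r_0>0$. Consider any set of phases such that, for dyadic $r\ge r_0$, the set $\mathcal A_k$ meets $\mathcal X_r$ only if $h_k\ge r/\Lambda$. With $\ell_r=2+\alpha\log_2(\Lambda/r)$, the regret of these phases is at most*
$$r_0T+C_\epsilon L\sigma^{1/\epsilon}M_\Lambda\Lambda^q\sum_{r\ge r_0}\ell_r^{q+1}N_\alpha(r)r^{-1/\epsilon}.$$

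*Proof.* Arms outside $E=\bigcup_{r\ge r_0}\mathcal X_r$ cost at most $r_0T$. For arms in $E$, we charge every level as if it were completed.

If $|S_j|\ge2$, the sum of the gaps in $S_j\cap E$ is at most twice that in $S_j'\cap E$. Indeed, if the removed point lies in $E$, then so do the others, and their gaps are no smaller.

A phase that meets $\mathcal X_r$ has $J+1\le\ell_r$. By (5) and Lemma 2, the blocks of the sets $S_j'\cap\mathcal X_r$ contain at most
$$\sum_{k:\,h_k\ge r/\Lambda}\ell_r\cdot2L\sigma^{1/\epsilon}\Big(\frac{136\ell_r}{h_k}\Big)^qM_\Lambda N_\alpha(r)\le C_\epsilon L\sigma^{1/\epsilon}M_\Lambda\Lambda^q\ell_r^{q+1}N_\alpha(r)r^{-q}\tag{6}$$
pulls in total.

It remains to count the pilot pulls and the levels with $j=J$ and $|S_J|=1$. Since $q-\beta\ge2$, (5) bounds the number of these pulls in $\mathcal X_r$ by
$$9L+C_\epsilon L\sigma^{1/\epsilon}\ell_r^q(r/\Lambda)^{\beta-q}.$$
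If $\mathcal X_r\neq\varnothing$, then $N_\alpha(r)\ge r^\beta$, so this count also obeys the bound in (6) with a larger constant. Each pull in $\mathcal X_r$ costs at most $r$, and $r^{1-q}=r^{-1/\epsilon}$. □

To prove Theorem 2, apply Lemma 1 with $\omega=0$. In a clean run, all gaps in $\mathcal A_k$ are at most $8h_k$. If $\mathcal A_k$ meets $\mathcal X_r$, then $h_k>r/16$, and so $h_k\ge r/8$ because both numbers are dyadic. Lemma 3 with $\Lambda=8$ completes the proof. □

### 4.4. Proof of Theorem 3

Let $\bar\alpha\ge\alpha_*$ be the tail regularity of the instance restricted to $\{z_1,z_2,\dots\}$. The algorithm plays only these arms.

**Good epochs.** Consider three events in epoch $m$.

- *Every tested $\hat\Psi$ has error at most $2/m$.* The error is at most $|\bar y-\mu|$ plus the deviation of the average of $(\pm\xi-b)_+$ from its mean. Both terms are averages of centered variables with $p$-th moment at most $4\sigma$. The von Bahr–Esseen and Markov inequalities, with a union bound, give failure probability $O(m^42^{-m\epsilon/2})$.
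- *On every interval of rounds after the test, $|\sum_t(y_t-\mu(x_t))|\le W$.* There are fewer than $2^{m+1}$ such rounds. By the von Bahr–Esseen inequality and Doob's maximal inequality, the failure probability is at most $2\sigma2^{m+1}(2/W)^p=O(m^{-2})$.
- *Every stage is clean.* The failure probability is at most $m2^{-m}$.

By Borel–Cantelli, almost surely all three hold for all large $m$. We consider only such epochs.

The first event gives $\hat\alpha\ge\bar\alpha$. If $\alpha\in(\bar\alpha,1]$, then
$$|\Psi_u^\pm(b)-\Psi_v^\pm(b)|>\sigma b^{-\epsilon}\mathcal D(u,v)^\alpha$$
for some arms in the sequence, some sign and, by continuity, some rational $b$. Eventually this triple is tested and the excess is above $8/m$, which forces $\hat\alpha<\alpha$. Hence $\hat\alpha\to\bar\alpha$.

**Notation.** Fix $d>d_{\alpha_*}$, choosing $d<0$ if $d_{\alpha_*}<0$, and let $a=\Gamma(d)\ge1/2$. Fix $\eta\in(0,1/4)$. If $d<0$, also require $d+2\eta<0$ and $a+\eta<\Gamma(0)=1/p$. Take $m$ large enough that $\hat\alpha\le\bar\alpha+\eta/q$. Write $T_m=2^m$, and let $\widetilde O$ hide constants and powers of $m$.

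For stage $i$, put $s=1-i/m$ and $n=2^i=T_m^{1-s}$, and let $\beta_i=\alpha_i(q-2)$. Since $\alpha_i\ge\alpha_*-s/q$, and $\Gamma'\le1/4$ on $[2-q,\infty)$,
$$N_{\alpha_i}(r)+\bar\rho(r)^{\beta_i}=O(r^{-d-s}),\qquad n^{\Gamma(d+s)}\le T_m^{(1-s)(a+s/4)}\le T_m^a.\tag{7}$$
By (5), a completed phase $k$ has at least $4^k$ pulls. So only phases with $k\le m$ begin.

**Lemma 4.** *Let $g\ge0$ and $\omega\in[0,1/2]$. The phases of a stage in which all gaps in $\mathcal A_k$ are at most $g+24h_k^{1-\omega}$ have total regret at most $4gn+\widetilde O(T_m^{a+C\omega})$, where $C=q+\log_2M$.*

*Proof.* Let $r_0=\max(4g,n^{-1/(d+s+q)})\ge n^{-1/2}$. If such an $\mathcal A_k$ meets $\mathcal X_r$ with $r\ge r_0$, then $24h_k^{1-\omega}>r/4$. Therefore $h_k\ge(r/96)^{1+2\omega}\ge r/\Lambda$, where $\Lambda=96^2n^\omega$. Now apply Lemma 3 and (7), using $M_\Lambda\Lambda^q=O(n^{C\omega})$. □

**Early stages ($s\ge\eta$).** Here $\alpha_i\le\bar\alpha$, so Lemma 1 applies with $\omega=0$. By induction, a best arm of $\mathcal Z_m$ stays active. The noise bound gives $\theta_i\le\max_{\mathcal Z_m}\mu$, and hence $\theta_i-8h_k\le\mu(x_t)$. The alarm statistic is thus at most $W$, and no alarm occurs. Lemma 4 with $g=2^{-m}$ bounds the regret of each early stage by $\widetilde O(T_m^a)$.

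The last early stage has parameters $s_0\le2\eta$ and $n_0\ge T_m^{1-\eta}/2$ for large $m$.

**Late stages when $d>0$.** Now $a\ge1/p$, so $W=\widetilde O(T_m^a)$. Using the last early stage in the definition of $\theta_i$ gives
$$0\le g:=\mu_*-\theta_i\le\frac{\widetilde O(T_m^a)+2W}{n_0}=\widetilde O(T_m^{a-1+\eta}).$$
Lemma 1 applies with $\omega=(\alpha_i-\bar\alpha)_+\le\eta$. There are three sources of regret.

- Suppose some arm of $\mathcal A_k$ has gap at most $2g+16h_k$. Then all gaps in $\mathcal A_k$ are at most $2g+24h_k^{1-\omega}$. By Lemma 4, these phases cost $\widetilde O(T_m^{a+C\eta})$.
- In any other phase, $\theta_i-8h_k-\mu(x_t)\ge\Delta(x_t)/2$. The alarm statistic is at most $2W$ before the last round of the phase. So the phase costs at most $6W+1$.
- After an alarm, the replayed stage $j$ has total mean reward at least $V_j-W=2^j\theta_i$. Each full or partial repetition costs at most $2^jg$. The replay therefore costs at most $2T_mg$.

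**Late stages when $d<0$.** Admissibility forces $\bar\rho(r)\to0$, so the optimal arm is unique. In phase $k$ of the last early stage, all gaps are at most $2^{-m}+8h_k\le9h_k$. Every point of $S_j'$ has positive gap, so it lies in some $\mathcal X_r$ with dyadic $r\le16h_k$. With $\beta$ the discount of this stage, Lemma 2 and (7) give
$$\rho_j^{\beta}|S_j'|\le\sum_{r\le16h_k}O(r^{-d-s_0})=O(h_k^{-d-s_0}).$$
The sum is geometric because $d+s_0\le d+2\eta<0$.

A sampled level either has $|S_j|\le2|S_j'|$, or is a singleton with $\rho_J^\beta=h_k^\beta=O(h_k^{-d-s_0})$. By (5), phase $k$ lasts $\widetilde O(h_k^{-(d+s_0+q)})$ rounds. The last phase begun must therefore satisfy
$$h_k=\widetilde O\big(n_0^{\Gamma(d+s_0)-1}\big)=\widetilde O(T_m^{a-1+\eta}).$$
All late stages play inside its active set. Their regret is $\widetilde O(T_m^{a+\eta})$, which is at most $W$ for large $m$. Since $\theta_i\le\mu_*$, the alarm statistic never exceeds $2W$, and there is no replay.

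**Summing up.** The test costs $\widetilde O(T_m^{1/2})$. In both cases, every sufficiently late epoch costs $\widetilde O(T_m^{a+C\eta})$. Epoch $m$ lasts at least $2^m$ rounds, so almost surely $R(T)=\widetilde O(T^{a+C\eta})$. Let $\eta\downarrow0$ and then $d\downarrow d_{\alpha_*}$. □

### 4.5. Proofs of the Lower Bounds

The following construction hides a change of mean inside a rare component of the noise.

**Lemma 5.** *Fix $w\in(0,1]$ and $A>0$, and let $\lambda=\min(1,4A/w)$. For independent $U\sim\mathrm{Bernoulli}(\lambda^q)$ and $G\sim N(0,1)$, put*
$$Y(t)=U\big(\tfrac w2\lambda^{1-q}G+\lambda^{-q}t\big).$$
*For $t,t'\in[0,A]$, we have $\mathbb EY(t)=t$, $\|Y(t)-t\|_p\le w$, and*
$$\|(Y(t)-t)-(Y(t')-t')\|_p\le\frac{w|t-t'|}{2A},\qquad\mathrm{KL}\big(Y(0)\,\|\,Y(t)\big)=\frac{2\lambda^{q-2}t^2}{w^2}.$$

*Proof.* Since $q/p=q-1$, the term containing $G$ has norm at most $w/2$. The norm $\|\lambda^{-q}U-1\|_p$ is zero if $\lambda=1$, and at most $2/\lambda=w/(2A)$ otherwise. This proves both norm bounds. The two laws have the same atom at zero, so their divergence is $\lambda^q$ times that of their Gaussian components. □

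**Lemma 6.** *Suppose two instances differ only on a set $E$ of arms, where the KL divergence from the first to the second is at most $\kappa$ per pull. Let $T_E$ count the pulls in $E$ up to time $T$. If $\mathbb ET_E\le\min(T,1/\kappa)/8$ under the first instance, then $\Pr(T_E\le T/2)\ge1/2$ under the second.*

*Proof.* Under the first instance, Markov's inequality gives probability at least $3/4$. The chain rule bounds the divergence between the histories by $1/8$. By Pinsker's inequality, probabilities change by at most $1/4$. □

**Proof of Theorem 4.** Let $v_1,\dots,v_K$ be the separated points, and let $E_i$ be the closed ball of radius $\rho/2$ about $v_i$. These balls are disjoint. Put
$$g_i(x)=2r\big(1-2\mathcal D(x,v_i)/\rho\big)_+.$$
Use Lemma 5 with $w=1$ and $A=8r\rho^{-\alpha}$. The reward at $x$ is $\mu_0(x)+g_1(x)+Y(0)$ in $I_1$, and $\mu_0(x)+g_1(x)+Y(2g_i(x))$ in $I_i$ for $i\ge2$.

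The means are 1-Lipschitz, because $g_1+2g_i=\max(g_1,2g_i)$ is $\frac12$-Lipschitz. Moreover,
$$|2g_i(u)-2g_i(v)|\le4r\min\big(1,2\mathcal D(u,v)/\rho\big)\le A\,\mathcal D(u,v)^\alpha.$$
Lemma 5 and part 2 of Proposition 1, with $\sigma'=1$, give (1) and $\alpha_*\ge\alpha$. In $I_1$ all arms have the same noise law, so $\alpha_*=1$. The divergence per pull in $E_i$ is at most $\kappa=32^{q-1}r^q\rho^{-\beta}$.

In each $I_i$, every arm outside $E_i$ has gap at least $r$. Suppose that
$$\mathbb E_1R(T)<\tfrac r8\min\big(T,(K-1)/\kappa\big).$$
Then some $i\ge2$ has $\mathbb E_1T_{E_i}\le\min(T,1/\kappa)/8$. Lemma 6 gives $\mathbb E_iR(T)\ge rT/4$. □

**Proof of Corollary 2.** *Part 1.* On the cube, $N_\alpha(r)=O(r^{-(d-\beta)_+})$ uniformly over instances. Theorem 2 with $\delta=1/T$ gives the upper bound. For the lower bound, apply Theorem 4 with $\mu_0=0$ and $r=T^{-1/((d-\beta)_++q)}$. Take $\rho=16r$ and $K\asymp r^{-d}$ if $d>\beta$. Otherwise take $\rho=1/2$ and $K=2$.

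*Part 2.* All geometric quantities refer to $\mu_0$ unless stated otherwise. Choose $\rho'$ attaining at least half of the supremum in (3). Since $\mathcal X_r\ne\varnothing$ and $\mu_0$ is $\frac1{32}$-Lipschitz, $\bar\rho(r)=\operatorname{diam}\{\Delta\le r\}>16r$. Thus $\rho=\max(\rho'/2,16r)$ is smaller than this diameter.

Extend a diametral pair to a maximal $\rho$-separated subset of $\{\Delta\le r\}$. Since $\rho\le16\rho'$, its size satisfies
$$K\ge\max\big(2,\,M^{-9}N(\mathcal X_r,\rho'/18)\big).$$
Hence $K\rho^\beta=\Omega(r^{-d})$, and Theorem 4 gives the lower bound.

For the upper bound, the gaps of $\mu$ and $\mu_0$ differ by at most $8r$. For small dyadic $s\ge32r$, the annulus of $\mu$ at scale $s$ lies in $\mathcal X_{s/2}\cup\mathcal X_s\cup\mathcal X_{2s}$. The radii in (3) for $\mu$ lie in $[s,\bar\rho(2s)]$. For such $\rho$ and $s'\in\{s/2,s,2s\}$,
$$\rho^\beta N(\mathcal X_{s'},\rho/18)\le\begin{cases}MN_\alpha(s'),&\rho<s',\\ N_\alpha(s'),&s'\le\rho\le\bar\rho(s'),\\ M^5\bar\rho(2s)^\beta\le M^5N_\alpha(2s),&\rho>\bar\rho(s').\end{cases}$$
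The finitely many large scales are controlled by compactness. So the discounted zooming numbers of $\mu$ are uniformly $O(s^{-d})$ for $s\ge32r$. Apply Theorem 2 with $r_0=32r$ and $\delta=1/T$.

*Part 3.* Apply Theorem 4 with $\alpha=0$, $\mu_0=0$, $\rho=16r$ and $r=T^{-1/(d+q)+\eta}$, for small $\eta>0$. The hypothesis excludes the second alternative for large $T$. Hence $\mathbb E_1R(T)=\Omega(T^{\Gamma(d)-\eta(d+q-1)})$. Let $\eta\downarrow0$. □

**Proof of Theorem 5.** We nest bumps at rapidly decreasing scales, in the manner of Kleinberg (2004). Let $a=\Gamma((d-\beta)_+)$, $Q_0=[0,1]^d$ and $T_0=1$. Step $n$ constructs a cube $Q_n$, a bump $g_n$, a horizon $T_n$, and an independent component $Y_n$ from Lemma 5 with $w=2^{-n}$.

For small $r>0$, let $k=8$ if $d\le\beta$, and $k=\lfloor1/(r\log(1/r))\rfloor$ otherwise. Split $Q_{n-1}$ into $K=k^d$ equal subcubes, of side $\rho$. Each supports a $(4r/\rho)$-Lipschitz bump with values in $[0,r]$. The bump vanishes outside the interior of the subcube and equals $r$ on the concentric cube of half the side.

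Define $Y_n$ with $A=4r\rho^{-\alpha}$, and let $\lambda_n$ be its parameter. Put
$$\kappa=2(4A/w)^{q-2}r^2/w^2,\qquad T_n=\lfloor K/(8\kappa)\rfloor.$$
As $r\to0$, we have $r/\rho\to0$, $\lambda_n\to0$ and $T_n=r^{-q-(d-\beta)_++o(1)}$. Fix $r=r_n$ so small that $K\ge8$, $T_n>T_{n-1}$, and
$$4r/\rho\le2^{-n},\qquad T_{n-1}\lambda_n^q\le2^{-n-2},\qquad rT_n/2\ge T_n^{a-1/n}.$$

Run the algorithm for $T_n$ rounds on the rewards $\sum_{j<n}Y_j(g_j(x))+Y_n(0)$. The interior $E_n$ of some subcube receives at most $T_n/K\le\min(T_n,1/\kappa)/8$ expected pulls. Let $g_n$ be its bump, and let $Q_n$ be its concentric cube of half the side.

Adding independent components cannot increase divergence. So Lemma 6 applies to the rewards $\sum_{j\le n}Y_j(g_j(x))$. With probability at least $1/2$, at least half of the first $T_n$ pulls fall outside $E_n$.

The final instance has rewards $\sum_{n\ge1}Y_n(g_n(x))$, a series that converges almost surely and in $L^p$. Its mean $\sum_ng_n$ is 1-Lipschitz. Summing the bounds of Lemma 5 gives $\|\xi_x\|_p\le1$ and $\|\xi_u-\xi_v\|_p\le\frac12\mathcal D(u,v)^\alpha$. Hence (1) holds and $\alpha_*\ge\alpha$. The mean equals $\sum_nr_n$ on $\bigcap_nQ_n$, so every arm outside $E_n$ has gap at least $r_n$.

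During the first $T_n$ rounds, all components with $j>n$ vanish except with probability at most $T_n\sum_{j>n}\lambda_j^q\le1/4$. Therefore $\Pr(R(T_n)\ge T_n^{a-1/n})\ge1/4$ for every $n$. By the reverse Fatou lemma, infinitely many of these events occur with probability at least $1/4$. □

## 5. Examples

We illustrate the bounds analytically and report no numerical experiments. Two common reward models have Lipschitz tails.

*Random payoff functions.* Let $y=F(x,Z)$ with $\|F(u,Z)-F(v,Z)\|_p\le H\mathcal D(u,v)$. This covers portfolio returns and location–scale models with Lipschitz scale. Here $\|\xi_u-\xi_v\|_p\le2H\mathcal D(u,v)$. By Proposition 1, $\alpha_*=1$ whenever the bound in (1) satisfies $\sigma\ge8H^2$.

*Clicks with heavy-tailed values.* Let $y$ equal $V$ with probability $\mu(x)$ and zero otherwise, where $V\ge0$ and $\mathbb EV=1$. Then $\Psi^+(b)=\mu\,\mathbb E(V-\mu-b)_+$ is $(1+\mathbb EV^p)b^{-\epsilon}$-Lipschitz in $\mu$. The function $\Psi^-(b)$ is 1-Lipschitz in $\mu$ and vanishes for $b\ge1$. So $\sigma\ge4\,\mathbb EV^p$ gives (1) and $\alpha_*=1$.

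The table compares regret exponents on $[0,1]^4$ for $\epsilon=1/4$ and $\alpha_*=1$, so that $\beta=3$. The dimensions follow directly from (3).

| Mean reward | $d_z$ | $d_{\alpha_*}$ | Lu et al. (2019) | This paper |
|---|---|---|---|---|
| Worst case | 4 | 1 | 8/9 | 5/6 |
| $-\frac1{64}\mathcal D(x,x_*)^2$ | 2 | −1 | 6/7 | 3/4 |
| $-\frac1{32}\mathcal D(x,x_*)$ | 0 | −3 | 4/5 | 1/2 |

In each row, the new exponent equals the light-tailed value $(d_z+1)/(d_z+2)$, although only a moment of order $5/4$ is assumed. By Corollary 2, the first row is minimax optimal and the other two are locally minimax optimal.

## 6. Conclusion and Future Work

Sharing rare rewards between nearby arms lowers the regret exponent of heavy-tailed Lipschitz bandits from $\Gamma(d_z)$ to $\Gamma(d_{\alpha_*})$. The improvement holds in finite time when the tail regularity is known. On doubling spaces, it holds asymptotically for every instance when the regularity is unknown.

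We have not optimized constants or logarithmic factors. Two further questions remain open: whether Theorem 3 needs the doubling assumption, and how its burn-in time depends on the instance.
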